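\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{Exact minimax risk in high-dimensional regression\\ with an unknown noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-root estimators attain the minimax rate of sparse regression without knowing the variance of a Gaussian noise. We show that the whole noise distribution can be unknown, at no cost even in the constant. Consider any closed star-shaped set of mean vectors whose effective dimension diverges, and whose differences have localized Gaussian width $o(n)$ and satisfy a Lindeberg condition. We construct one estimator which, for every fixed centered noise density with finite Fisher information $I$, attains asymptotically in probability the exact minimax risk for Gaussian noise of known variance $1/I$. No moments are assumed. If the density is regular in the Kullback--Leibler sense, no estimator does better, even one that knows the density.

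In sparse regression, this covers the whole range $s\log(ep/s)=o(n)$ for designs whose sparse fits are spread over the observations. No restricted eigenvalue condition is needed, and the estimator also adapts to $s$. The general estimator is not computationally efficient. If moreover the design is nearly isometric and $s/p\to0$, a polynomial-time version attains the prediction error $(2+o(1))\,s\log(p/s)/(nI)$.
\end{abstract}

\noindent{\bf MSC:} Primary 62C20; secondary 62G08, 62J07.

\section{Introduction}

Derumigny \cite{Der} proved that the Square-Root Slope, and a Lepski-type version of the Square-Root Lasso of \cite{BCW}, attain the prediction rate $(s/n)\log(p/s)$ with $n$ observations and $p$ variables, while knowing neither the sparsity $s$ nor the noise level. This extended the known-variance results of \cite{BLT}. Ignorance of the noise level thus costs at most a constant factor. Three limitations remain.
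\begin{enumerate}[(i)]
\item The noise is Gaussian, so only one number is unknown. In practice the whole distribution is unknown, and its variance may be infinite.
\item The constant is not identified. As noted in \cite{Der}, the exact constant of Su and Cand\`es \cite{SC} requires a known variance and special designs.
\item The theory concerns sparse vectors under restricted eigenvalue conditions. It does not reach the minimax risk of a given design, or of another parameter set.
\end{enumerate}

We treat the three points together. Let $R(\Theta,v)$ be the minimax risk for estimating a vector $\theta^*\in\Theta\subset\R^n$ in Gaussian noise of known variance $v$. Under the geometric conditions of Section \ref{s:frame}, a single estimator satisfies
\[
|\hat\theta-\theta^*|^2\le(1+o(1))\,R(\Theta,1/I_f)
\]
with probability tending to one, for every centered noise density $f$ with finite Fisher information $I_f$. For regular $f$ this cannot be improved, even when $f$ is known. Hence the minimax error depends on the noise only through $I_f$, and adaptation to $f$ is free. We need no formula for $R(\Theta,v)$, and usually none is available. Unlike those of \cite{Der}, our results are asymptotic. They are uniform in $\theta^*$, with $f$ fixed.

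\medskip

In fixed dimension, adaptation to the noise density goes back to Stone \cite{Sto} and Bickel \cite{Bic}; see \cite{FKXS,CS} for recent work. In growing dimension, sharp results involving $I_f$ are known for particular structures, such as Sobolev ellipsoids \cite{Efr} and low-rank matrix denoising \cite{MRY}. For known $f$, Grama and Nussbaum \cite{GN} proved Le Cam equivalence with a Gaussian experiment for H\"older smoothness above $1/2$, which corresponds to an effective dimension $o(\sqrt n)$. We consider only the quadratic loss, but allow effective dimension $o(n)$.

For sparse regression, exact constants under Gaussian noise and isotropic or nearly isometric designs are given in \cite{SC,Nda,GGWM}. Rates for the Square-Root Slope under heavy tails are obtained in \cite{MNW}. For bounded convex sets and Gaussian noise, Neykov \cite{Ney} determined the minimax risk up to constants.

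\medskip

The proof transforms residuals by an estimated score, as in \cite{Sto,Bic}. The transformed noise has variance close to $1/I_f$, but it remains far from Gaussian, so a Gaussian minimax estimator carries no guarantee for it. We therefore build an estimator whose loss is bounded by the increment of a log-partition function, and use Lindeberg's method to show that this increment is insensitive to the noise law.

Several ingredients are borrowed. The estimator is a progressive mixture \cite{Bar,JRT}, here based on a least favorable prior, with weights reset as in \cite{EGR}. The link between relative entropy and quadratic risk is from \cite{GSV,GLX}. Universality of log-partition functions is familiar from spin glasses \cite{CH} and, with the Fisher information, from Bayesian matrix models \cite{KXZ}.

\medskip

Section \ref{s:frame} states the conditions and Section \ref{s:general} the general theorems. Section \ref{s:sparse} treats regression with unknown sparsity, and Section \ref{s:algo} the polynomial-time estimator. All proofs are in Section \ref{s:proofs}.

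\section{The framework}\label{s:frame}

We write $|\cdot|$ for the Euclidean norm, $\|u\|_n=|u|/\sqrt n$, and $\B(c,r)$ for the closed Euclidean ball. The vector $u_J$ equals $u$ on $J$ and zero elsewhere. The letter $G$ denotes a standard Gaussian vector and $C$ an absolute constant, which may change from line to line. Limits are taken as $n\to\infty$. All sets and designs may depend on $n$.

We observe
\[
Y=\theta^*+\varepsilon,\qquad\theta^*\in\Theta\subset\R^n,
\]
where the $\varepsilon_i$ are i.i.d.\ with density $f\in\Fc$. The class $\Fc$ consists of the absolutely continuous densities with
\[
I_f:=\int (f')^2/f<\infty\qquad\text{and}\qquad\E\tanh(\varepsilon_1)=0.
\]
The second requirement only fixes the location. Every symmetric density satisfies it, and every density has exactly one translate that does.

For lower bounds, we call $f$ \emph{regular} if $x^{-2}\int f\log(f/f(\cdot-x))$ is bounded over $x\ne0$ and tends to $I_f/2$ as $x\to0$. The Gaussian, Laplace, logistic, Student and Cauchy densities are regular.

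The Gaussian minimax risk and the \emph{effective dimension} are
\[
R(\Theta,v):=\inf_T\sup_{\theta\in\Theta}\E|T(\theta+\sqrt v\,G)-\theta|^2,\qquad d:=R(\Theta,1).
\]
For a linear subspace, $d$ is its dimension. The set $\Theta$ is always closed and star-shaped about one of its points, which includes closed convex sets and closed cones. Then $\Theta-\Theta$ is star-shaped about $0$. Put
\[
H:=\{h\in\Theta-\Theta:\|h\|_n\le1\},\qquad w:=\E\sup_{h\in H}\langle G,h\rangle,\qquad\chi(x):=x^2\min(1,|x|).
\]

\noindent\textbf{Width condition (W):} \emph{$w=o(n)$.}

\medskip\noindent\textbf{Lindeberg condition (L):} \emph{$\sum_i\chi(h_i)=o(|h|^2)$ for every sequence $h\in\Theta-\Theta$ with $\|h\|_n\to0$.}

\medskip

Condition (W) implies $d=o(n)$, by Lemma \ref{l:geom}. Condition (L) says that a small difference is not carried by a few large coordinates. Some condition of this kind is needed, since in the sparse vector model the optimal rates depend on the tails of the noise \cite{CCNT}.

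Both conditions hold when $\Theta$ consists of the values, on a regular grid, of a fixed compact convex subset of $C([0,1]^k)$. Indeed, total boundedness gives (W), and equicontinuity gives $\max_i|h_i|\to0$ when $\|h\|_n\to0$. H\"older balls of every positive smoothness are therefore covered.

\section{Optimal constants for a general parameter set}\label{s:general}

\begin{theorem}\label{t:upper}
Assume (W), (L) and $d\to\infty$. There is a randomized estimator $\hat\theta$, not depending on $f$, such that for every $f\in\Fc$ and $\epsilon>0$,
\[
\sup_{\theta^*\in\Theta}\PP\Big(|\hat\theta-\theta^*|^2>(1+\epsilon)R(\Theta,1/I_f)\Big)\to0.
\]
\end{theorem}

\begin{theorem}\label{t:lower}
Assume (W), (L) and $d\to\infty$, and let $f\in\Fc$ be regular. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_T\sup_{\theta^*\in\Theta}\PP\Big(|T-\theta^*|^2>(1-\epsilon)R(\Theta,1/I_f)\Big)>0,
\]
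where $T$ ranges over all estimators, possibly randomized and depending on $f$. Moreover, $\inf_T\sup_{\theta^*}\E|T-\theta^*|^2\ge(1-o(1))R(\Theta,1/I_f)$.
\end{theorem}

We now define $\hat\theta$. Choose $\delta=\delta_n\to0$ and set
\[
K=\log(1/\delta),\quad\eta=1/K,\quad\rho=K^4\sqrt d,\quad t_0=1-4\eta,\quad t_1=1-3\eta,\quad\tau=1-2\eta.
\]
If $\delta$ vanishes slowly enough, then for large $n$ and all $h\in\Theta-\Theta$,
\begin{gather}
\delta^{-4}\le d\le\delta n,\qquad w\le\delta n,\label{c1}\\
\textstyle\sum_ih_i^2\one\{|h_i|>\delta\}\le\delta^2|h|^2\quad\text{if }|h|^2\le d/\delta,\label{c2}\\
\textstyle\sum_i\min(h_i^2,1)\ge|h|^2/2\quad\text{if }\|h\|_n\le\eta.\label{c3}
\end{gather}
Indeed, (\ref{c1}) and (\ref{c2}) hold eventually for each fixed $\delta$, and (\ref{c3}) follows from (L) because $\eta\to0$. This choice does not involve $f$.

Let $\psi_1=\tanh$, and let $\psi_2,\psi_3,\dots$ enumerate the compactly supported $C^2$ cubic splines with rational knots and coefficients. Let $\Psi$ consist of those $\psi_k$, $k\le K$, for which $\psi_k,\psi_k',\psi_k''$ are bounded by $K$. Let $\Nc$ be a maximal $4\sqrt d$-separated subset of $\Theta$.

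For later use, the estimator also takes closed star-shaped submodels $\Theta_1,\dots,\Theta_m\subset\Theta$, with $m\le d$. In Theorem \ref{t:upper}, $m=1$ and $\Theta_1=\Theta$.

\medskip\noindent\textbf{Algorithm 1.} Draw independent uniform times $U_1,\dots,U_n$ in $[0,1]$. Put $S_0=\{i:U_i\le\tau\}$, $S_1=\{i:U_i>1-\eta\}$ and $S_2=\{i:\tau<U_i\le1-\eta\}$.
\begin{enumerate}[(a)]
\item \emph{Pilot.} Let $c$ minimize $\sum_{i\in S_1}\log\cosh(Y_i-c_i)$ over $\Nc$. Put $r=Y-c$.

\item \emph{Score.} For $\psi\in\Psi$, let $\hat m_\psi$ and $\hat\sigma^2_\psi$ be the empirical mean and variance of $\psi(r_i)$ over $S_2$, and $\hat a_\psi$ the empirical mean of $\psi'(r_i)$. Among the $\psi$ with $\hat a_\psi\ge1/K$, choose one minimizing $\hat\sigma_\psi^2/\hat a_\psi^2$. Round the minimum to a multiple $v$ of $\delta$, and set
\[
V_i=c_i+\frac{\psi(r_i)-\hat m_\psi}{\hat a_\psi}+\frac{\hat m_{\psi_1}}{\hat a_{\psi_1}},\qquad i\in S_0.
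\]

\item \emph{Particles.} For each $j$ such that $T_j=\Theta_j\cap\B(c,\rho)$ is nonempty, let $\pi_j$ be the least favorable prior on $T_j$ given by Lemma \ref{l:gauss}(b), with $\nu$ uniform on $[t_0/v,t_1/v]$. Draw $M=\lceil e^{13K\rho^2}\rceil$ independent particles from $\pi_j$. For any vector $\vartheta$, let $\bar\vartheta$ be its projection on the cube $c+[-\delta,\delta]^n$.

\item \emph{Averaging.} For $A\subset[0,\tau]$, put $L_A(\vartheta)=(2v)^{-1}\sum_{U_i\in A}(V_i-\bar\vartheta_i)^2$. Let $\mu^j$ be the probability on the particles of family $j$ proportional to $\exp(-L_{[0,t_0]})$. Let $\mu_t$ be the probability proportional to $\exp(-L_{(t_0,t]})\sum_j\mu^j$. Return
\[
\hat\theta=\frac1\eta\int_{t_0}^{t_1}\Big(\int\bar\vartheta\,d\mu_t(\vartheta)\Big)dt.
\]
\end{enumerate}
If a step is undefined, if $\hat a_{\psi_1}<1/K$, or if $v\notin[1/K,K]$, return $0$.

\begin{prop}\label{p:main}
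Let $f\in\Fc$. There are $n_0$ and $\epsilon_n\to0$, depending only on $f$ and $(\delta_n)$, with the following property. If $n\ge n_0$ and (\ref{c1})--(\ref{c3}) hold, then for every $j$ and every $\theta^*\in\Theta_j$, with probability at least $1-C\sqrt\delta-Cd^{-1/2}$,
\[
|\hat\theta-\theta^*|^2\le(1+\epsilon_n)R(\Theta_j,1/I_f)+K^{-3}d.
\]
\end{prop}

Theorem \ref{t:upper} follows, since $R(\Theta,1/I_f)\ge d\min(1,1/I_f)$ by Lemma \ref{l:geom}(a).

\section{Adaptation to sparsity with the exact constant}\label{s:sparse}

Let $\theta^*=\X\beta^*$, where $\X$ is a deterministic $n\times p$ matrix. Let $B_0(s)$ be the set of vectors of $\R^p$ with at most $s$ nonzero coordinates, and put $d_s=R(\X B_0(s),1)$. Thus $\sigma^2d_s/n$ is the minimax prediction risk of this particular design, when $s$ is known and the noise is Gaussian with known variance $\sigma^2$. We adapt over $s_-\le s\le s_*$.

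\medskip\noindent\textbf{Spread condition (S):} \emph{$s_*\log(ep/s_*)=o(n)$ and, for every sequence of sets $J\subset\{1,\dots,n\}$ with $\#J=o(n)$, we have $|(\X u)_J|=o(|\X u|)$ uniformly over $u\in B_0(2s_*)$.}

\medskip\noindent\textbf{Near-isometry condition (NI):} \emph{$s_*/p\to0$, and $\|\X u\|_n=(1+o(1))|u|$ uniformly over $u\in B_0(2s_*)$.}

\medskip

Condition (S) places no restriction on the correlations between columns. For example, suppose that $s_*\log(ep/s_*)=o(n)$ and that the rows are i.i.d., with linear forms whose sub-Gaussian norm is at most a fixed multiple of their $L^2$ norm. Whiten the rows on each support, and apply the singular value bounds of \cite[Theorem 5.39]{Ver} with a union bound. Almost surely, $|(\X u)_J|^2/|\X u|^2$ is eventually at most a constant times
\[
n^{-1}\big(\#J\log(en/\#J)+s_*\log(ep/s_*)+\log n\big).
\]
So (S) holds for any covariance matrix. If the rows are isotropic and $s_*/p\to0$, the same bounds give (NI).

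Let $\Sc$ contain, for each integer $k$, the largest $s\in[s_-,s_*]$ with $2^{k-1}<d_s\le2^k$, if there is one. For $s\in\Sc$, let $\hat\theta_s$ be the output of Algorithm 1 for $\Theta=\X B_0(s)$, the submodels being the distinct sets $\X B_0(j)$, $1\le j\le s$. All runs share the times $U_i$ and the sequence $\delta$, which is calibrated for $\X B_0(s_*)$ and satisfies $\delta^{-4}\le d_{s_-}$. Put
\begin{equation}\label{lepski}
\hat s=\min\big\{s\in\Sc:\ |\hat\theta_s-\hat\theta_{s'}|^2\le d_{s'}/K\ \text{ for all }s'\in\Sc,\ s'>s\big\},
\end{equation}
and let $\X\tilde\beta$ be the projection of $\hat\theta_{\hat s}$ on the column space of $\X$.

This is Lepski's rule \cite{Lep}, but its threshold is much smaller than the risk. The small remainder in Proposition \ref{p:main} allows this choice, which avoids the constant factor lost by the rules in \cite{BLT,Der}.

\begin{theorem}\label{t:sparse}
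Assume (S) and $d_{s_-}\to\infty$. For every $f\in\Fc$ and $\epsilon>0$,
\[
\max_{s_-\le s\le s_*}\ \sup_{\beta^*\in B_0(s)}\PP\Big(\|\X(\tilde\beta-\beta^*)\|_n^2>(1+\epsilon)\frac{d_s}{nI_f}\Big)\to0.
\]
If $f$ is regular, the level $d_s/(nI_f)$ is optimal in the sense of Theorem \ref{t:lower} along every sequence $s\in[s_-,s_*]$, even for estimators that know $s$ and $f$.
\end{theorem}

The next lemma makes the level explicit.

\begin{lemma}\label{l:two}
If $s/p\to0$, then $d_s\le(2+o(1))\,s\log(p/s)$ for every design. Under (NI), $d_s=(2+o(1))\,s\log(p/s)$ uniformly over $1\le s\le s_*$.
\end{lemma}

For Gaussian noise $1/I_f=\sigma^2$, and we recover the constant of \cite{SC} without knowing $\sigma$. For Laplace noise $1/I_f$ is half the variance. For standard Cauchy noise it equals $2$.

\section{A polynomial-time algorithm}\label{s:algo}

Algorithm 1 is not computationally efficient. Under (NI), it can be replaced by a convex program followed by thresholding on fresh data, a scheme also used in \cite{NT}. Put $D_s=2s\log(p/s)$ and $s_-=1$. Use $D_s$ instead of $d_s$ in the definition of $\Sc$ and in (\ref{lepski}).

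\medskip\noindent\textbf{Algorithm 2.} Draw $S_0,S_1,S_2$ as before. For each $s\in\Sc$:
\begin{enumerate}[(a)]
\item Minimize $\sum_{i\in S_1}\log\cosh(Y_i-(\X\beta)_i)+K\sqrt{n\log(p/s)}\,|\beta|_1$. Keep the $s$ largest coordinates in absolute value, call the result $\beta^0$, and put $c=\X\beta^0$.
\item Compute $v$ and $V$ as in Algorithm 1(b). If this fails, put $\hat\beta_s=0$.
\item Otherwise, soft-threshold $\beta^0+(\tau n)^{-1}\X^T(V-c)_{S_0}$ at level $(1+6\eta)\sqrt{2v\log(p/s)/n}$. Keep the $3s$ largest coordinates in absolute value to obtain $\hat\beta_s$.
\end{enumerate}
Return $\check\beta=\hat\beta_{\hat s}$, where $\hat s$ is given by (\ref{lepski}) with $\hat\theta_s=\X\hat\beta_s$. The main cost is that of $O(\log n)$ convex $l_1$-penalized programs.

\begin{theorem}\label{t:poly}
Assume (S) and (NI), and let $\delta\to0$ slowly enough, at a speed depending only on the designs and on $s_*$. For every $f\in\Fc$ and $\epsilon>0$,
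\[
\max_{1\le s\le s_*}\ \sup_{\beta^*\in B_0(s)}\PP\Big(\|\X(\check\beta-\beta^*)\|_n^2\vee|\check\beta-\beta^*|^2>(2+\epsilon)\frac{s\log(p/s)}{nI_f}\Big)\to0.
\]
\end{theorem}

For regular $f$, the prediction bound is optimal by Theorem \ref{t:sparse} and Lemma \ref{l:two}.

\section{Proofs}\label{s:proofs}

\subsection{Preliminary lemmas}

\begin{lemma}\label{l:geom}
Let $\Theta$ be closed and star-shaped.
\begin{enumerate}[(a)]
\item If $v\le v'$, then $R(\Theta,v)\le R(\Theta,v')\le(v'/v)R(\Theta,v)$.
\item We have $d\le2w+4w^2/n+4$.
\item If $d\ge1$, then $\log\#(\Nc\cap\B(\theta,k\sqrt d))\le Cd\log(2+k)$ for all $\theta$ and $k>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first inequality, add noise. For the second, shrink the observation towards the center of the star by the factor $\sqrt{v/v'}$, estimate, and scale back.

(b) Let $W=\sup_{h\in H}\langle G,h\rangle$, so that $\E W^2\le w^2+n$. The error $h$ of least squares over $\Theta$ satisfies $|h|^2\le2\langle G,h\rangle\le2W\max(1,\|h\|_n)$. Hence $|h|^2\le2W+4W^2/n$.

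(c) Let $a\ge4\sqrt d$, and take $N$ points of $\Theta$ that are $a$-separated and lie in a ball of radius $2a$. For $v=a^2/(16d)\ge1$, part (a) gives $R(\Theta,v)\le a^2/16$. By Markov's inequality, some estimator identifies each point with probability at least $2/3$. Fano's inequality gives $\frac23\log N\le(2a)^2/(2v)+\log2$, so $N\le e^{50d}$. In particular, the part of $\Theta$ in a ball of radius $2a$ is covered by $e^{50d}$ balls of radius $a$. Iterate over dyadic radii.
\end{proof}

For a compactly supported prior $\pi$, consider the observation $\theta+G/\sqrt\gamma$. Let $r_\pi(\theta,\gamma)$ be the quadratic risk of the posterior mean at $\theta$. Let $b_\pi(\gamma)$ be the Bayes risk, which is nonincreasing in $\gamma$. Put
\[
\Phi_\pi(\theta,\gamma)=-\E\log\int\exp\Big(\sqrt\gamma\langle G,\vartheta-\theta\rangle-\frac\gamma2|\vartheta-\theta|^2\Big)d\pi(\vartheta).
\]
Then $J_\pi(\gamma)=\int\Phi_\pi(\theta,\gamma)\,d\pi(\theta)$ is the mutual information between the parameter and the observation.

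\begin{lemma}\label{l:gauss}
\begin{enumerate}[(a)]
\item We have $\partial_\gamma\Phi_\pi=r_\pi/2$ and $J_\pi'=b_\pi/2$.
\item Let $T$ be compact, and let $\nu$ be a compactly supported probability on $(0,\infty)$. Some prior $\pi$ on $T$ satisfies $\int r_\pi(\theta,\gamma)\,d\nu(\gamma)\le\int b_\pi\,d\nu$ for all $\theta\in T$.
\item Let $\lambda$ be a nonzero finite measure, and let $a,a'$ be bounded measurable maps into Euclidean spaces. If $|\langle a(x),a(y)\rangle-\langle a'(x),a'(y)\rangle|\le\Delta$ for all $x,y$, then
\[
\Big|\E\log\int e^{\langle G,a\rangle}d\lambda-\E\log\int e^{\langle G',a'\rangle}d\lambda\Big|\le\Delta,
\]
where $G'$ is also standard Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are classical; we recall the arguments.

(a) Let $h=\vartheta-\theta$, and let $\mu$ denote the posterior expectation. Differentiation gives $\partial_\gamma\Phi_\pi=\frac12\E\mu(|h|^2)-(2\sqrt\gamma)^{-1}\E\langle G,\mu(h)\rangle$. By Gaussian integration by parts, this equals $\frac12\E|\mu(h)|^2$.

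(b) The map $B(\pi)=\int b_\pi\,d\nu$ is an infimum of weakly continuous linear maps, so it has a maximizer $\pi$. For $\pi_\alpha=(1-\alpha)\pi+\alpha\delta_\theta$,
\[
B(\pi)\ge B(\pi_\alpha)\ge(1-\alpha)B(\pi)+\alpha\int r_{\pi_\alpha}(\theta,\gamma)\,d\nu(\gamma).
\]
Rearrange, divide by $\alpha$, and let $\alpha\to0$.

(c) Interpolate with $\sqrt\alpha\langle G,a\rangle+\sqrt{1-\alpha}\langle G',a'\rangle$, taking $G$ and $G'$ independent. By integration by parts, the derivative in $\alpha$ is half the difference of two averages of the covariance discrepancy. It is therefore at most $\Delta$ in absolute value.
\end{proof}

\begin{lemma}\label{l:local}
For $\gamma>0$ and $0<\epsilon<1$, there is $L=L(\gamma,\epsilon)$ with the following property. If $\Theta$ is closed and star-shaped with $d\ge1$, there are $c\in\Theta$ and a prior $\pi$ on $\Theta\cap\B(c,L\sqrt d)$ such that $b_\pi(\gamma)\ge(1-\epsilon)R(\Theta,1/\gamma)$.
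\end{lemma}

\begin{proof}
Consider two independent Gaussian observations of $\theta$, with precisions $\epsilon\gamma/2$ and $\gamma$. By sufficiency and Lemma \ref{l:geom}(a), the minimax risk based on both is at least $(1-\epsilon/2)R(\Theta,1/\gamma)$.

Let $c$ be the point of $\Nc$ nearest to the first observation. A net point at distance $x\ge16\sqrt d$ from $\theta$ is preferred to one within $4\sqrt d$ with probability at most $e^{-\epsilon\gamma x^2/32}$. By Lemma \ref{l:geom}(c) and a union bound, $\E|c-\theta|^4\le A(\gamma,\epsilon)d^2$.

Apply to the second observation a minimax estimator for $T_c=\Theta\cap\B(c,L\sqrt d)$, with values in this ball. If $\theta\notin T_c$, its loss is at most $4|c-\theta|^2$. The overall risk is thus at most $\sup_cR(T_c,1/\gamma)+4Ad/L^2$. For large $L$, some $c$ therefore satisfies $R(T_c,1/\gamma)\ge(1-\epsilon)R(\Theta,1/\gamma)$. Conclude by Lemma \ref{l:gauss}(b), with $\nu$ a point mass.
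\end{proof}

Let $\varphi=-f'/f$ be the score, which has mean zero and variance $I_f$. If $\psi$ and $\psi'$ are bounded and continuous, then $a_\psi:=\E\psi'(\varepsilon_1)=\E\psi(\varepsilon_1)\varphi(\varepsilon_1)$. The $\psi_k$ are dense in $L^2(f)$, so by the Cauchy--Schwarz inequality,
\begin{equation}\label{fisher}
\inf_{k:\,a_{\psi_k}>0}\ \Var\psi_k(\varepsilon_1)/a_{\psi_k}^2=1/I_f.
\end{equation}
We write $\mathcal I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{l:scalar}
Let $f$ be regular and $\alpha>0$. There is $A=A(f,\alpha)$ such that, for every bounded real random variable $h$ independent of $\varepsilon_1$,
\[
\big|\mathcal I(h;h+\varepsilon_1)-\tfrac12I_f\Var h\big|\le\alpha\,\E h^2+A\,\E\chi(h).
\]
\end{lemma}

\begin{proof}
The function $\chi$ is comparable to an even convex function and satisfies $\chi(2x)\le8\chi(x)$. Hence $\E\chi(h-\E h)\le C\E\chi(h)$, and we may assume $\E h=0$.

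The mutual information is at most the mean Kullback--Leibler divergence of $f(\cdot-h)$ from $f$. Regularity then gives the upper bound.

For the lower bound, choose $\psi$ bounded together with its first two derivatives, centered under $f$, and so close to $\varphi$ in $L^2(f)$ that $a_\psi-\frac12\E\psi^2(\varepsilon_1)\ge I_f/2-\alpha$. Let $Z=h+\varepsilon_1$, let $g$ be the projection of $h$ on $[-1,1]$, and let $g'$ be an independent copy of $g$. The variational formula for relative entropy gives
\[
\mathcal I(h;Z)\ge\E g\psi(Z)-\E\big(e^{g'\psi(Z)}-1\big).
\]
Since $\E\psi(x+\varepsilon_1)=a_\psi x+O(x^2\wedge|x|)$, the first term is $a_\psi\E h^2+O(\E\chi(h))$. The second is
\[
\E g\,\E\psi(Z)+\tfrac12\E g^2\,\E\psi^2(Z)+O(\E|g|^3)=\tfrac12\E h^2\,\E\psi^2(\varepsilon_1)+O(\E\chi(h)).
\]
Here we used $|\E g|\le\E\chi(h)$, $\E\psi^2(Z)=\E\psi^2(\varepsilon_1)+O(\E|g|)$, and $\E g^2\,\E|g|\le\E|g|^3\le\E\chi(h)$.
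\end{proof}

\subsection{Proof of Proposition \ref{p:main}}

We write $O_K(x)$ for a quantity bounded in absolute value by $CK^Cx$. A quantity is \emph{negligible} if it is $O_K(\sqrt\delta\,d)$. Recall that $K^C\delta^a\to0$ for all $a>0$, and that $d^{-1/4}\le\delta$. For large $n$, (\ref{c2}) applies whenever $|h|\le\rho$. Apart from one event $\mathcal E$, each event discarded below has probability at most $Cd^{-1/2}$.

\medskip\noindent\emph{Step 1: the pilot.} Put
\[
Q(h)=\sum_{i\in S_1}\big[\log\cosh(\varepsilon_i-h_i)-\log\cosh\varepsilon_i\big].
\]
Counting the randomness of $S_1$, this is a sum of $n$ independent terms. The $i$th is $1$-Lipschitz in $h_i$ and vanishes at $0$. We have $\E Q(h)=\eta\sum_i\Gamma(h_i)$, where $\Gamma(0)=\Gamma'(0)=0$ and $0<\Gamma''\le1$. Thus $c_f\min(x^2,1)\le\Gamma(x)\le x^2/2$ for some $c_f>0$. By (\ref{c3}), for large $n$,
\[
\E Q(h)\ge|h|^2/K^2\qquad\text{if }h\in\Theta-\Theta,\ \|h\|_n\le\eta.
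\]
For such $h$, Hoeffding's inequality gives $\PP(Q(h)\le|h|^2/(2K^2))\le\exp(-|h|^2/(8K^4))$. Sum over the shells $k\rho<|h|\le(k+1)\rho$, using Lemma \ref{l:geom}(c). Outside probability $e^{-d}$, we get $Q(h)>14d$ for all $h\in\Nc-\theta^*$ with $\rho<|h|\le\eta\sqrt n$.

Let $\mathcal E=\{\sup_H|Q-\E Q|>\sqrt\delta\,n\}$. Symmetrization and contraction \cite[Chapters 4 and 6]{LT} bound the mean of this supremum by $Cw$, so $\PP(\mathcal E)\le C\sqrt\delta$. Outside $\mathcal E$, we have $Q(h)\ge n/(2K^4)>14d$ for all $h\in\Theta-\Theta$ with $\|h\|_n=\eta$. The same holds for $\|h\|_n>\eta$, because $Q$ is convex, $Q(0)=0$, and $\Theta-\Theta$ is star-shaped.

Finally, some $h_0\in\Nc-\theta^*$ has $|h_0|\le4\sqrt d$, and $Q(h_0)\le14d$ outside probability $e^{-d}$. Hence $c$ exists, and $e:=\theta^*-c$ satisfies $|e|\le\rho$.

\medskip\noindent\emph{Step 2: the transformed data.} Discard the event $\#S_2<\eta n/2$. Condition on $S_0,S_1,S_2$ and on the data in $S_1$. Put $q_i=e_i^2\wedge|e_i|$, so that $|q|\le2\delta\rho$ by (\ref{c2}). For $\psi\in\Psi$ and $i\notin S_1$,
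\[
\E\psi(r_i)=\E\psi(\varepsilon_1)+a_\psi e_i+O_K(q_i).
\]
The means of $\psi(r_i)$, $\psi^2(r_i)$ and $\psi'(r_i)$ also differ from their values at $e_i=0$ by $O_K(1\wedge|e_i|)$.

By Chebyshev's inequality, we may assume that the averages of these variables over $S_2$ are all within $O_K(d^{1/4}/\sqrt n)$ of their means. Let $\bar e=O_K(\sqrt{d/n})$ be the average of $e$ over $S_2$. Then
\begin{gather*}
\hat a_\psi=a_\psi+O_K(\sqrt\delta),\qquad\hat\sigma_\psi^2=\Var\psi(\varepsilon_1)+O_K(\sqrt\delta),\\
\hat m_\psi=\E\psi(\varepsilon_1)+a_\psi\bar e+O_K(\delta\sqrt{d/n}).
\end{gather*}
By (\ref{fisher}), $|v-1/I_f|$ is bounded by a null sequence depending only on $f$ and $(\delta_n)$. In particular, for large $n$, we have $v\in[1/K,K]$, and also $\hat a_{\psi_1}\ge1/K$.

Now condition on the data in $S_2$ as well. For $i\in S_0$, write $V_i=\theta_i^*+b_i+\zeta_i$, where the $\zeta_i$ are independent and centered. Since $\E\psi_1(\varepsilon_1)=0$,
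\[
b_i=\Big(\frac{a_\psi}{\hat a_\psi}-1\Big)(e_i-\bar e)+\Big(\frac{a_{\psi_1}}{\hat a_{\psi_1}}-1\Big)\bar e+O_K\big(q_i+\delta\sqrt{d/n}\big).
\]
Consequently,
\begin{equation}\label{pseudo}
|b|=O_K(\sqrt{\delta d}),\qquad|\zeta_i|\le2K^2,\qquad v_i:=\Var\zeta_i=v+O_K\big(\sqrt\delta+1\wedge|e_i|\big).
\end{equation}

\medskip\noindent\emph{Step 3: geometry of the particles.} Let $\bar\theta$ be the projection of $\theta^*$ on $c+[-\delta,\delta]^n$. Represent a particle $\vartheta$ by $h=\bar\vartheta-\bar\theta$, so that $\max_i|h_i|\le2\delta$ and $|h|\le2\rho$. By (\ref{c2}), the projection moves $\theta^*$ and each particle by at most $\delta\rho$.

For $i\in S_0$, put $z_i=V_i-\bar\theta_i=b_i'+\zeta_i$. Then $|z_i|\le4K^2$ and $|b'|=O_K(\sqrt{\delta d})$. Using (\ref{pseudo}) and $\sum_i|e_i|h_i^2\le2\delta|e||h|$, we obtain for every particle that
\begin{equation}\label{errors}
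\sum_{i\in S_0}\Big(|b_i'h_i|+b_i'^2h_i^2+|v_i-v|h_i^2+|h_i|^3\Big)\quad\text{is negligible.}
\end{equation}

We may also assume that, for all $t\in[0,1]$ and all particles $h,h'$,
\begin{equation}\label{gram}
\sum_{U_i\le t}h_ih_i'=t\langle h,h'\rangle+O_K(\delta d)=t\langle\vartheta-\theta^*,\vartheta'-\theta^*\rangle+O_K(\delta d).
\end{equation}
To prove this we argue unconditionally. Imagine that particles are drawn in advance, independently of the $U_i$, for every $c\in\Nc\cap\B(\theta^*,\rho)$, every $v\in\delta\mathbb Z\cap[1/K,K]$ and every $j$. This produces $\exp(O_K(d))$ vectors $y=h\pm h'$.

The terms of $\sum_iy_i^2\one\{U_i\le t\}$ are at most $16\delta^2$, and their total variance is at most $256\delta^2\rho^2$. By Bernstein's inequality and a union bound, outside probability $e^{-d}$, each sum is within $O_K(\delta d)$ of $t|y|^2$ on a grid of $t$ with mesh at most $\delta$. Monotonicity in $t$ and polarization give (\ref{gram}).

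\medskip\noindent\emph{Step 4: the log-partition function.} Fix $j$ with $\theta^*\in\Theta_j$, so that $\theta^*\in T_j$. For $t\in\{t_0,t_1\}$, put
\[
F_t(x)=\log\frac1M\sum_h\exp\Big(\frac1v\sum_{U_i\le t}\big(x_ih_i-h_i^2/2\big)\Big),
\]
where $h$ runs over the particles of family $j$. We show that
\begin{equation}\label{universal}
F_t(z)+\Phi_{\pi_j}(\theta^*,t/v)\quad\text{is negligible.}
\end{equation}

Condition on everything except $\zeta$. The function $F_t$ is convex and $2K\rho$-Lipschitz, so $F_t(z)-F_t(\zeta)$ is negligible. For a differentiable convex function $F$ of independent $[0,1]$-valued variables, $\Var F\le\E|\nabla F|^2$ \cite[Theorem 3.17]{BLM}. Thus $\Var F_t(\zeta)=O_K(d)$. By Chebyshev's inequality, we may assume that $F_t(\zeta)-\E F_t(\zeta)=O_K(d^{3/4})$, which is negligible.

Next, replace $\zeta$ by $\sqrt v\,G$ along the path $x(\alpha)=\sqrt\alpha\,\zeta+\sqrt{(1-\alpha)v}\,G$. Let $\lambda_x$ be the Gibbs probability defined by the terms of $F_t(x)$. For $k=2,3$, we have $|\partial_i^kF_t(x)|\le CK^k\lambda_x(|h_i|^k)$. Changing $x_i$ by at most $4K^2$ multiplies each Gibbs weight by at most $e^{CK^3\delta}\le2$. A Taylor expansion in $\zeta_i$ therefore gives
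\[
\E\,\zeta_i\,\partial_iF_t(x(\alpha))=\sqrt\alpha\,v_i\,\E\,\partial_i^2F_t(x(\alpha))+\alpha\,O_K\big(\E\lambda_{x(\alpha)}(|h_i|^3)\big).
\]
Integrating by parts in $G$, we find
\[
\frac{d}{d\alpha}\E F_t(x(\alpha))=O_K\Big(\E\lambda_{x(\alpha)}\Big(\sum_{i\in S_0}\big(|v_i-v|h_i^2+|h_i|^3\big)\Big)\Big).
\]
This is negligible by (\ref{errors}). By (\ref{gram}) and Lemma \ref{l:gauss}(c), $\E F_t(\sqrt v\,G)+\Phi_{\hat\pi}(\theta^*,t/v)$ is also negligible, where $\hat\pi$ is the empirical law of the unprojected particles of family $j$.

It remains to replace $\hat\pi$ by $\pi_j$. Put $\gamma=t/v\le K$. Let $\xi(\vartheta)$ be the exponent in the definition of $\Phi(\theta^*,\gamma)$, and let $Z=\pi_j(e^\xi)$ and $\hat Z=\hat\pi(e^\xi)$. By Jensen's inequality, $Z\ge e^{\pi_j(\xi)}$. Averaging over the particles and $G$,
\[
\E(\hat Z/Z-1)^2\le M^{-1}\,\E\,\pi_j\big(e^{2\xi-2\pi_j(\xi)}\big)\le M^{-1}e^{12\gamma\rho^2}\le e^{-d}.
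\]
So, outside probability $8e^{-d}$ over the particles, $|\log(\hat Z/Z)|\le1$ with $G$-probability at least $1/2$. As a function of $G$, $\log(\hat Z/Z)$ is $4\sqrt\gamma\rho$-Lipschitz, so its standard deviation is $O_K(\sqrt d)$. Its mean is therefore $O_K(\sqrt d)$ as well. This proves (\ref{universal}).

\medskip\noindent\emph{Step 5: from the increment to the loss.} Put $g_i(h)=(z_ih_i-h_i^2/2)/v$ and
\[
N(t)=\log\mu_{t_0}\Big(\exp\sum_{t_0<U_i\le t}g_i\Big).
\]
Family $j$ has mass at least $1/m$ under $\mu_{t_0}$. Hence
\begin{equation}\label{regret}
-N(t_1)\le\log m+F_{t_0}(z)-F_{t_1}(z).
\end{equation}

Condition on the three index sets, the data outside $S_0$, and the particles. The times $U_i$, $i\in S_0$, are then independent and uniform on $[0,\tau]$, and independent of $\zeta$. Reveal $z_i$ at time $U_i$. At time $t$, each unrevealed index of $S_0$ arrives at rate $1/(\tau-t)$, and makes $N$ jump by $\Delta_i=\log\mu(e^{g_i})$, where $\mu=\mu_{t-}$.

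Since $|g_i|\le1$, we have $\Delta_i^2=O_K(\mu(h_i^2))$ and
\[
\Delta_i=\mu(g_i)+\tfrac12\Var_\mu g_i+O(\mu(|g_i|^3)).
\]
Taking the expectation over $\zeta_i$ alone gives
\[
\E_i\Delta_i=-\frac{\mu(h_i)^2}{2v}+\frac{b_i'\,\mu(h_i)}v+\frac{v_i+b_i'^2-v}{2v^2}\Var_\mu h_i+O_K\big(\mu(|h_i|^3)\big).
\]
On $[t_0,t_1]$ we have $\tau-t\ge\eta$. By (\ref{errors}), up to a negligible term, the compensator of $N$ at time $t_1$ is
\[
-\frac1{2v}\int_{t_0}^{t_1}\frac1{\tau-t}\sum_{t<U_i\le\tau}\mu_t(h_i)^2\,dt.
\]
The martingale part has variance $O_K(d)$, so we may assume it is $O_K(d^{3/4})$.

Integrating (\ref{gram}) against $\mu_t\otimes\mu_t$ shows that the inner sum is $(\tau-t)|\mu_t(h)|^2+O_K(\delta d)$. Jensen's inequality now yields
\[
|\hat\theta-\bar\theta|^2\le\frac1\eta\int_{t_0}^{t_1}|\mu_t(h)|^2dt=-\frac{2v}\eta N(t_1)+O_K(\sqrt\delta\,d).
\]
By (\ref{regret}) and (\ref{universal}), up to a negligible term, the right side is at most
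\[
\frac{2v}\eta\Big(\Phi_{\pi_j}(\theta^*,t_1/v)-\Phi_{\pi_j}(\theta^*,t_0/v)\Big)=\int r_{\pi_j}(\theta^*,\gamma)\,d\nu(\gamma)\le R(\Theta_j,v/t_0).
\]
Here we used Lemma \ref{l:gauss}(a) and (b), together with $b_{\pi_j}(\gamma)\le R(\Theta_j,v/t_0)$ for $\gamma\ge t_0/v$.

Finally, $|\bar\theta-\theta^*|\le\delta\rho$ and $|\hat\theta-\bar\theta|\le2\rho$, so replacing $\bar\theta$ by $\theta^*$ has a negligible effect. Since $v/t_0\to1/I_f$, Lemma \ref{l:geom}(a) completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{t:lower}}

Write $I=I_f$ and $R=R(\Theta,1/I)$, and let $\epsilon<1/4$. Take $c$, $L$ and $\pi$ from Lemma \ref{l:local} with $\gamma=(1+\epsilon)I$. By Lemma \ref{l:geom}(a), $b_\pi(\gamma)\ge(1-2\epsilon)R$.

Draw $\theta$ from $\pi$. Besides $Y=\theta+\varepsilon$, introduce conditionally independent Gaussian observations $Y'$ and $W$ of $\theta$, with precisions $I$ and $\epsilon I$.

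Replace the coordinates of $Y$ by those of $Y'$, one at a time. By the chain rule, the $i$th replacement changes the mutual information with $\theta$ by
\[
\mathcal I(\theta_i;Y_i'\mid O)-\mathcal I(\theta_i;Y_i\mid O),
\]
where $O$ denotes the other observations, which may include $W$. Apply Lemma \ref{l:scalar} to both channels, with the conditional law of $\theta_i-c_i$ given $O$. The variance terms cancel. After averaging over $O$ and summing over $i$, the total change is at most
\[
2\alpha\,\E|\theta-c|^2+2A\sum_i\E\chi(\theta_i-c_i)\le2\alpha L^2d+o(d)
\]
in absolute value, by (L) and $d=o(n)$. As $\alpha$ is arbitrary,
\[
\mathcal I(\theta;Y)=J_\pi(I)+o(d),\qquad\mathcal I(\theta;Y,W)=J_\pi(\gamma)+o(d).
\]

Let $b_f=\E|\theta-\E(\theta\mid Y)|^2$. Applying Lemma \ref{l:gauss}(a) to the posterior given $Y$, and then to $\pi$, gives
\[
\frac{\epsilon I}2\,b_f\ge\mathcal I(\theta;W\mid Y)=J_\pi(\gamma)-J_\pi(I)+o(d)\ge\frac{\epsilon I}2\,b_\pi(\gamma)-o(d).
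\]
Thus $b_f\ge(1-3\epsilon)R$ for large $n$, which proves the bound in expectation.

Projecting an estimator on $\B(c,L\sqrt d)$ does not increase its loss under $\pi$, and bounds this loss by $4L^2d$. Every estimator therefore has loss above $(1-4\epsilon)R$ with probability at least $\epsilon R/(4L^2d)$. This quantity is bounded away from zero.\hfill$\Box$

\subsection{Proofs for the adaptive procedure}

\subsubsection{Proof of Theorem \ref{t:sparse}}

Each $\X B_0(s)$ is a closed cone, so its Gaussian minimax risk at variance $v$ is $vd_s$. Its differences lie in $\binom ps^2$ subspaces of dimension at most $2s$. Hence $w\le C\sqrt{ns_*\log(ep/s_*)}=o(n)$.

Let $h$ be such a difference, with $\|h\|_n=x\to0$. The set $J=\{i:|h_i|>\sqrt x\}$ has at most $xn$ elements. By (S), $\sum_i\chi(h_i)\le\sqrt x\,|h|^2+|h_J|^2=o(|h|^2)$. So (W) and (L) hold, and Theorem \ref{t:lower} gives the optimality statement.

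For the upper bound, conditions (\ref{c1})--(\ref{c3}) hold for all $s\in\Sc$. The number of distinct submodels is at most $\min(s,\operatorname{rank}\X)$. This is at most $d_s$, because $\X B_0(s)$ contains a subspace of that dimension.

Let $\beta^*\in B_0(s_0)$, and apply Proposition \ref{p:main} to every $s\in\Sc$ with $s\ge s_0$. The event $\mathcal E$ for each $s$ is contained in the one for $s_*$, and $\sum_{s\in\Sc}d_s^{-1/2}\le Cd_{s_-}^{-1/2}$. So, with probability tending uniformly to one,
\begin{equation}\label{all}
|\hat\theta_s-\theta^*|^2\le v_nd_{s_0}+K^{-3}d_s\qquad\text{for all }s\in\Sc,\ s\ge s_0,
\end{equation}
where $v_n\to1/I_f$.

Choose $s_1\in\Sc$ with $s_1\ge s_0$ and $d_{s_1}\le2d_{s_0}$. Let $s_2\ge s_1$ be the largest element of $\Sc$ with $d_{s_2}\le K^2d_{s_0}$. For $s'\in\Sc$ with $s'>s_2$, (\ref{all}) gives
\[
|\hat\theta_{s_2}-\hat\theta_{s'}|^2\le(4v_nK^{-2}+4K^{-3})\,d_{s'}\le d_{s'}/K.
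\]
Hence $\hat s\le s_2$.

\smallskip\noindent\emph{First case: $\hat s\ge s_0$.} By (\ref{all}), $|\hat\theta_{\hat s}-\theta^*|^2\le(v_n+1/K)\,d_{s_0}$.

\smallskip\noindent\emph{Second case: $\hat s<s_0$.} By (\ref{lepski}), $|\hat\theta_{\hat s}-\hat\theta_{s_1}|^2\le2d_{s_0}/K$. Moreover, (\ref{all}) applies to $s_1$.

\smallskip
In both cases the squared error is at most $(1+o(1))\,d_{s_0}/I_f$. The final projection does not increase it.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l:two}}

For the upper bound, assume $d_s\ge1$ and take $\pi$ from Lemma \ref{l:local} with $\gamma=1$. Let $S$ be the first support of size $s$ whose columns span a space containing $\theta$. By the chain rule, $J_\pi(\gamma)$ is the information about $S$ plus the conditional information about $\theta$ given $S$. The first term lies in $[0,\log\binom ps]$. By Lemma \ref{l:gauss}(a) and comparison with least squares, the second has derivative at most $s/(2\gamma)$. Thus
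\[
(1-\epsilon)^2d_s\le(1-\epsilon)\,b_\pi(1)\le2\big(J_\pi(1)-J_\pi(\epsilon)\big)\le2s\log(ep/s)+s\log(1/\epsilon).
\]
Let $p/s\to\infty$ and then $\epsilon\to0$.

For the lower bound, we use the classical formula $d^0:=R(B_0(s),1)=(2+o(1))\,s\log(p/s)$, valid in $\R^p$ when $s/p\to0$; see \cite{DJHS} and \cite[Chapter 8]{Joh}. Take $\pi$ from Lemma \ref{l:local} for the set $B_0(s)$, with $\gamma=1+\epsilon$. Let $\pi'$ be its image under $\X/\sqrt n$.

By (NI), this map changes squared distances on the support of $\pi$ by $o(d^0)$. Polarization and Lemma \ref{l:gauss}(c) give $J_{\pi'}=J_\pi+o(d^0)$ on $[1,1+\epsilon]$. Therefore
\[
d_s\ge\frac2\epsilon\big(J_{\pi'}(1+\epsilon)-J_{\pi'}(1)\big)\ge b_\pi(1+\epsilon)-o(d^0)\ge(1-2\epsilon-o(1))\,d^0.
\]
Both arguments apply to every sequence $s\le s_*$, which gives uniformity.\hfill$\Box$

\subsection{Proof of Theorem \ref{t:poly}}

Let $\delta$ vanish so slowly that the following hold for large $n$:
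\begin{itemize}
\item (\ref{c1}) and (\ref{c2}) hold for $\X B_0(s_*)$ with $d=D_{s_*}$;
\item $D_1\ge\delta^{-4}$ and $\log(p/s_*)\ge1/\delta$;
\item the relative error in (NI) is at most $\delta$;
\item $|(\X u)_J|\le\delta|\X u|$ whenever $u\in B_0(2s_*)$ and $\#J\le D_{s_*}/\delta$.
\end{itemize}
By polarization, $\X/\sqrt n$ preserves inner products of $s_*$-sparse unit vectors up to $C\delta$. In particular, it is an isometry up to $C\delta$ on $B_0(4s_*)$.

With probability tending to one, the same holds for the rows in $S_0$, normalized by $\sqrt{\tau n}$. To see this, take a $1/4$-net of the unit sphere on each support of size $2s_*$, with $e^{CD_{s_*}}$ points in total. Rescale each image $\X u$ to squared norm $D_{s_*}$, and clip its coordinates at $\pm\delta$. By (\ref{c2}), the relative change is at most $\delta$. Bernstein's inequality, as in Step 3, gives a relative error $C\delta$ for all the subsampled squared norms. Since the error is a quadratic form, the bound extends from the nets to the spheres.

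Let $\beta^*\in B_0(s_0)$. Fix $s\in\Sc$ with $s\ge s_0$, and put $d=D_s$.

\medskip\noindent\emph{The pilot.} Put $x=\rho/(3\sqrt n)$ and $\mathcal C=\{u:|u|\le x,\ |u|_1\le4\sqrt s\,x\}$. Cutting the sorted coordinates into blocks of size $s$ writes each $u\in\mathcal C$ as a sum of $s$-sparse vectors whose norms add up to at most $5x$. So $\X\mathcal C$ has radius at most $Cx\sqrt n$ and Gaussian width at most $Cx\sqrt{nd}$. By symmetrization, contraction for exponential moments, and concentration of Rademacher suprema \cite{LT}, outside probability $e^{-d}$,
\[
\sup_{u\in\mathcal C}|Q(\X u)-\E Q(\X u)|\le Cx\sqrt{nd}.
\]

Let $u\in\mathcal C$ with $|u|=x$. The same decomposition gives $|\X u|^2=(1+O(\delta))\,nx^2$. The set $J=\{i:|(\X u)_i|>1\}$ has at most $\rho^2$ elements, so $|(\X u)_J|\le C\delta x\sqrt n$. Hence $\E Q(\X u)\ge nx^2/K^2=K^2x\sqrt{nd}/3$.

Moving from $\beta^*$ to $\beta^*+u$ changes the penalty by at least $K\sqrt{nd/(2s)}\,(|u|_1-2\sqrt s\,|u|)$. On the boundary of $\mathcal C$, the criterion therefore increases by at least
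\[
(K^2/3-2K-C)\,x\sqrt{nd}\ \text{ if }|u|=x,\qquad(K-C)\,x\sqrt{nd}\ \text{ if }|u|_1=4\sqrt s\,x.
\]
Both quantities are positive. By convexity, the minimizer lies in $\beta^*+\mathcal C$. Thus $|\beta^0-\beta^*|\le2x$ and $|c-\theta^*|\le\rho$. Step 2 now applies and gives (\ref{pseudo}).

\medskip\noindent\emph{The thresholding step.} The vector to be thresholded is $\beta^*+g+y$, where
\[
g=\frac{\X^T\zeta_{S_0}}{\tau n},\qquad y=\frac{\X^T\big(\X(\beta^*-\beta^0)+b\big)_{S_0}}{\tau n}-(\beta^*-\beta^0).
\]
Put $\Lambda=\sqrt{2v\log(p/s)/n}$. By near-isometry on $S_0$ and (\ref{pseudo}), any $s$ coordinates of $y$ have norm $O_K(\sqrt{\delta d/n})$. In particular, fewer than $s$ coordinates satisfy $|y_k|>\eta\Lambda$.

Let $t=n\Lambda/v$. Then $tg_k=\sum_{i\in S_0}h_i\zeta_i$, where $h$ is $\Lambda/(\tau v)$ times the $k$th column of $\X$. Note that $|h|^2\le d/\delta$.

By (\ref{c2}), at most $\rho^2$ indices have $|e_i|>\delta$. So the indices with $|h_i|>\delta$ or $|e_i|>\delta$ contribute at most $2\delta^2|h|^2$ to $|h|^2$. On these indices, Hoeffding's lemma gives $\log\E e^{\pm h_i\zeta_i}=O_K(h_i^2)$. On the others, a Taylor expansion gives $\log\E e^{\pm h_i\zeta_i}=(v/2+O_K(\sqrt\delta))\,h_i^2$. Therefore
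\[
\log\E e^{\pm tg_k}\le\big(v/2+O_K(\sqrt\delta)\big)|h|^2\le(1+5\eta)\log(p/s).
\]
Since $t\Lambda=2\log(p/s)$, Markov's inequality shows that, outside probability $2(s/p)^{5\eta}$,
\[
\sum_k\exp\big(t\,[\,|g_k|-(1+5\eta)\Lambda\,]\big)\le s.
\]
Then at most $s$ of the $|g_k|$ exceed $(1+5\eta)\Lambda$, and their squared excesses sum to at most $2s/t^2=O_K(\delta d/n)$.

On the support $S$ of $\beta^*$, we have $\E|g_S|^2=O_K(s_0/n)$. Hence $|g_S|^2=O_K(\sqrt\delta\,d/n)$ outside probability $s_0/(\sqrt\delta\,d)$.

For $k\in S$, the error of soft thresholding is at most $(1+6\eta)\Lambda+|g_k|+|y_k|$. For $k\notin S$, it is at most $(|g_k|-(1+5\eta)\Lambda)_++(|y_k|-\eta\Lambda)_+$. So the thresholded vector is already $3s$-sparse. Using $\log(p/s)\le\log(p/s_0)$, we get
\[
\sqrt n\,|\hat\beta_s-\beta^*|\le(1+6\eta)\sqrt{vD_{s_0}}+O_K(\delta^{1/4}\sqrt d).
\]

\medskip\noindent\emph{Conclusion.} Each dyadic interval contains at most one $D_s$ with $s\in\Sc$, and $s/s'\le D_s/D_{s'}$ for $s\le s'$. Summed over $s\in\Sc$ with $s\ge s_0$, the failure probabilities are thus at most
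\[
C\big(D_1^{-1/2}+K(s_*/p)^{5/K}+\sqrt\delta\big)\to0.
\]
So (\ref{all}) holds with $D_s$ in place of $d_s$, and the argument following it gives the prediction bound. Since $\check\beta-\beta^*\in B_0(4s_*)$, near-isometry gives the Euclidean bound.\hfill$\Box$

\end{document}
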